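# Quantum learning of two bright coherent states: local strategies need quadratically more copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memory cell returns one of two equiprobable coherent states $|t_0\alpha\rangle$ and $|t_1\alpha\rangle$. The reflection coefficients $t_0\neq t_1$ are known and nonzero, while $\alpha$ is supplied only through $n$ copies of $|\alpha\rangle$. We determine how many copies are needed to come within a fixed factor of the Helstrom error when the signal energy $E$ is large. Collective measurements need $\Theta(E)$ copies. Local strategies, which exchange only classical messages between the training set and the signal, need $\Theta(E^2)$, and so does every measurement with positive partial transpose. We find the exact constants in both cases, and show that heterodyne estimation attains the local one. For every sufficiently large fixed $n$, the collective advantage in error probability grows exponentially with $E$. For binary phase encoding, collective learning forfeits a fraction $1/(n+1)$ of the Helstrom exponent, and the best local learning forfeits $2/\sqrt n+O(1/n)$.

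## 1 Introduction

A quantum learning machine classifies a signal with the help of a quantum training set. It can measure both together, or it can measure the training set first and use the outcome to choose a test for the signal. The second, estimate-and-discriminate (E&D), procedure is much easier to build, so it matters how much it loses.

For two pure qubit states, measuring the training set first need not lose anything [1]. Sentís, Guţă and Adesso [2] found that light behaves differently. They discriminate the vacuum from an unknown state $|\alpha\rangle$, given $n\to\infty$ copies of the latter, and show that a collective measurement improves the $1/n$ excess error of Gaussian E&D strategies by a factor of up to roughly two. They conjecture a gap for all local strategies. They also locate the advantage at low energy, since for bright signals their problem becomes essentially classical.

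Zoratti *et al.* [3] later computed the optimal collective error for $|\pm\alpha\rangle$ at finite $n$, and compared practical receivers with particular E&D schemes. Large separations are known for other tasks, such as inference with quantum outputs [4] and the learning of multimode states [5]. We know of no earlier unbounded separation in training-set size for minimum-error discrimination of two single-mode coherent states. Here we prove one, and it occurs for bright light.

We use the reading scenario of [2], without idealising one of the two media as perfectly transparent. The cell has reflection coefficient $t_0$ or $t_1$ with equal probability, where $t_0\ne t_1$ and
$$0<r_j:=|t_j|^2\le1 .$$
The receiver holds $|\alpha\rangle^{\otimes n}|t_j\alpha\rangle$ and must output $j$. Phase encoding is the case $t_1=-t_0=1$. Put $d=|t_1-t_0|^2$ and $x=d|\alpha|^2$. For known $\alpha$ the minimum error [6] is $P^*=\frac12(1-\sqrt{1-e^{-x}})$, so that
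$$\tfrac14e^{-x}\le P^*\le\tfrac14e^{-x}(1+e^{-x}).\tag{1}$$
Since this is exponentially small, we compare errors by their ratio. The *relative risk* of a class $\mathcal S$ of strategies is
$$C^{\mathcal S}(n,E)=\inf_{\mathcal S}\ \sup_{\alpha:\ E/2\le x\le E}\ \frac{P_{\rm e}(\alpha)}{P^*(\alpha)} .$$

A strategy is a two-outcome measurement $\{1-M,M\}$, where $M$ means "output 1". We consider all strategies (col), E&D strategies with an arbitrary estimation measurement, and PPT strategies. The last are defined by $0\le M^\Gamma\le1$, where $\Gamma$ transposes the training modes in the Fock basis. They include every protocol with unlimited two-way classical communication between training set and signal. We write "loc" for any class between E&D and PPT.

We ask two questions: (i) how large must the training set be to keep the relative risk bounded, and (ii) what is lost if its size is fixed? Let $h(p,q)=pq/(p+q)$. We prove that, for $E\to\infty$ and $0\le v<\infty$,
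$$C^{\rm col}\to\Phi^{\rm col}(v):=2h(e^{r_0v},e^{r_1v})\qquad\text{if } E/n\to v,\tag{2}$$
$$C^{\rm loc}\to\Phi^{\rm loc}(v):=2\sum_{k\ge0}\frac{v^k}{k!^2}\,h(r_0^k,r_1^k)\qquad\text{if } E^2/n\to v.\tag{3}$$
The two different scalings answer (i). The bounds behind (3) hold uniformly for large $n$ and $E$, and so also answer (ii).

Section 2 treats collective measurements, and Section 3 constructs an E&D strategy. Section 4 proves the matching lower bound for all PPT strategies and draws the consequences. Section 5 discusses the results, and the longer calculations are in the Appendices.

Throughout, $K$, $K_1$ and the constants in $O(\cdot)$ depend only on $t_0,t_1$. "Large $n$ and $E$" means that each exceeds a threshold depending only on $t_0,t_1$, with no relation assumed between them. We write $[\psi]=|\psi\rangle\langle\psi|$.

## 2 Collective strategy

As in [2], beam splitters concentrate the training set into one mode $a$ in the state $|z\rangle$, with $z=\sqrt n\,\alpha$. This is a reversible local operation, so it affects none of our classes. The signal mode $b$ is in the state $|\tau_jz\rangle$, and we set
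$$\tau_j=t_j/\sqrt n,\qquad N_j=r_j/n,\qquad \xi=d/n,\qquad\text{so that } x=\xi|z|^2 .$$

A simple receiver, of the type used to compare coherent states [7], already performs well. One more beam splitter extracts the mode $(b-\tau_0a)/\sqrt{1+N_0}$, which is empty when $j=0$. We output 1 if this mode contains a photon. Then, for all $n$ and $E$,
$$P_{\rm e}=\tfrac12e^{-x/(1+N_0)},\qquad\text{and hence}\qquad C^{\rm col}\le2e^{E/n}.\tag{4}$$

To obtain exact constants we need two lemmas, both proved in Appendix A. Part (a) of the first is the argument of Nussbaum and Szkoła [8].

**Lemma 1.** *Let $\{e_k\}$ and $\{f_l\}$ be orthonormal families, and let $G_{kl}=\langle e_k|f_l\rangle$.*

*(a) If $\sigma_0=\sum p_k[e_k]$ and $\sigma_1=\sum q_l[f_l]$ have positive summable weights and $0\le M\le1$, then*
$${\rm tr}\,\sigma_0M+{\rm tr}\,\sigma_1(1-M)\ge\sum_{k,l}h(p_k,q_l)|G_{kl}|^2 .$$

*(b) If the families are finite, $\delta^2:=\sum|G_{kl}|^2<1$ and $\theta_{kl}\in[0,1]$, there is a projector $Q$ such that, for all coefficients $c$,*
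$$\Big\|(1-Q)\sum_kc_ke_k\Big\|^2\le\sum_l\Big(\sum_k\theta_{kl}|c_kG_{kl}|\Big)^2,$$
$$\Big\|Q\sum_lc_lf_l\Big\|^2\le\frac1{(1-\delta)^2}\sum_k\Big(\sum_l(1-\theta_{kl})|c_lG_{kl}|\Big)^2 .$$

The second lemma applies to two families of states, each with its own number operator:

- the *direct* family $\Psi_j(z)=|z\rangle|\tau_jz\rangle$, with $\hat m=a^\dagger a+b^\dagger b$;
- the *conjugate* family $\Psi_j(z)=|\bar z\rangle|\tau_jz\rangle$, with $\hat m=a^\dagger a-b^\dagger b$.

Let $\Pi_m$ be the spectral projectors of $\hat m$. For a test $M$ with error $P_{\rm e}(z)$ on either family, define
$$\sigma_{j,m}(u)=\int\frac{d^2z}\pi\,e^{u|z|^2}\,\Pi_m[\Psi_j(z)]\Pi_m,$$
$$\mathcal E_m(u)=\tfrac12\big[{\rm tr}\,\sigma_{0,m}(u)M+{\rm tr}\,\sigma_{1,m}(u)(1-M)\big].$$
Averaging $[\Psi_j(z)]$ over the phase of $z$ removes the coherences between different $m$. Therefore
$$\int\frac{d^2z}\pi\,e^{u|z|^2}P_{\rm e}(z)=\sum_m\mathcal E_m(u).\tag{5}$$
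We will check for both families that, for large $n$ and $m\ge0$,
$${\rm tr}\,\sigma_{j,m}(\xi\pm n^{-1/2})\le K\exp(\pm m/\sqrt n+Km/n).\tag{6}$$

**Lemma 2.** *Assume (6). There is $K_1$ such that the following holds for large $n$ and $E$. Put $Z=E/\xi$ and $B=K_1E\sqrt n$, and let $\omega\ge1$ satisfy $(\omega+2)B\le Z/2$. If $4\mathcal E_m(\xi)\ge\Lambda\ge e^{-E/4}$ for all integers $m\in[Z-(\omega+1)B,\,Z-B]$, then*
$$\log\sup_{E/2\le x\le E}P_{\rm e}/P^*\ \ge\ \log\Lambda-3/\omega-2e^{-E/2}.$$

### Relative risk

**Theorem 1.** *If $E\to\infty$ and $E/n\to v<\infty$, then $C^{\rm col}\to\Phi^{\rm col}(v)$.*

*Proof.* We decompose by total photon number, as [3] does for phase encoding. In the direct family, $m$ is Poisson distributed with mean $(1+N_j)|z|^2$. Given $m$, the state is the $m$-photon state $\phi_{j,m}$ created by $a^\dagger+\tau_jb^\dagger$, and
$$|\langle\phi_{0,m}|\phi_{1,m}\rangle|^2=\kappa^m,\qquad\kappa=1-\frac{\xi}{(1+N_0)(1+N_1)} .$$
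Integration over $z$ gives
$$\sigma_{j,m}(u)=\frac{(1+N_j)^m}{(1+N_j-u)^{m+1}}\,[\phi_{j,m}],\tag{7}$$
which implies (6).

At $u=\xi$, the weight in (7) multiplied by $\kappa^m$ equals $\exp[m\xi N_{1-j}+O(m/n^3+1/n)]$. Take $\omega=n^{1/4}$ in Lemma 2, so that $m\xi=E(1+O(n^{-1/4}))$ throughout the window. Lemma 1(a) gives $4\mathcal E_m(\xi)\ge\Phi^{\rm col}(v)-o(1)$ there, and the lower bound follows.

For the upper bound, measure $m$. If $\kappa^{m/2}\le\frac12$, apply Lemma 1(b) to $\phi_{0,m},\phi_{1,m}$ with a fixed $\theta$, and output 0 on $Q$. Otherwise guess. In both cases the two conditional errors are at most $\theta^2\kappa^m+8\kappa^{3m/2}$ and $(1-\theta)^2\kappa^m+8\kappa^{3m/2}$.

Under hypothesis $j$ the mean of $\kappa^m$ is $e^{-x/(1+N_{1-j})}$, and for large $n$ the mean of $\kappa^{3m/2}$ is at most $e^{-4x/3}$. By (1),
$$P_{\rm e}/P^*\le2\theta^2e^{EN_1}+2(1-\theta)^2e^{EN_0}+32e^{-E/6}.$$
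Minimising over $\theta$ completes the proof. ∎

## 3 Estimate & Discriminate strategy

After heterodyne detection of the training mode, the two hypotheses look like displaced thermal states with about $N_0$ and $N_1$ noise photons. Their $k$th and $l$th levels have the small weights $N_0^k$ and $N_1^l$. However, the squared overlap of these levels is about $e^{-x}x^{k+l}/k!\,l!$, far above that of the ground states. Lemma 1 then suggests that the relative risk is governed by
$$F_n(x)=2\sum_{k,l\ge0}W_{kl},\qquad W_{kl}=\frac{x^{k+l}}{k!\,l!}\,h(N_0^k,N_1^l).$$
The term $k=l=1$ is of order $x^2/n$. It is the source of the quadratic cost.

Let $\langle\cdot\rangle_x$ denote the average over $(k,l)$ with weights proportional to $W_{kl}$, and let $I_0$ be the modified Bessel function. Appendix B proves the following properties.

**Lemma 3.** *We have*
$$I_0\big(2x\sqrt{r_{\min}/n}\big)\le F_n(x)\le e^{4x/n}I_0\big(2x\sqrt{r_{\max}/n}\big),\tag{8}$$
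*and $F_n(x)\to\Phi^{\rm loc}(v)$ if $n\to\infty$ and $x^2/n\to v$. For large $n$ and all $x>0$,*
$$\langle kl\rangle_x\le x^2/n,\qquad\langle k+l\rangle_x\le4x/\sqrt n,\qquad0\le(\log F_n)'\le4/\sqrt n.\tag{9}$$

### Relative risk

Define
$$\varepsilon=E/n+\sqrt{E/n}+e^{-E/32}.$$

**Theorem 2.** *For large $n$ and $E$,*
$$\log C^{\rm E\&D}\le\log F_n(E)+K\varepsilon .$$

The strategy is as follows.

1. Heterodyne the training mode, obtaining $\beta$. Put $w=\beta/(1-\xi)$ and $x_w=\xi|w|^2$.
2. If $x_w<E/4$, guess.
3. Otherwise take the displaced Fock states $e_k=D(\tau_0w)|k\rangle$ and $f_l=D(\tau_1w)|l\rangle$ for $k,l\le k_*=\lfloor E/50\rfloor$. Measure the projector $Q$ of Lemma 1(b) with $\theta_{kl}=N_1^l/(N_0^k+N_1^l)$, and output 0 on $Q$.

The estimate $w$ is deliberately biased upwards, because the relative risk penalises errors on brighter signals more heavily. Appendix C bounds the error of this strategy and proves the theorem.

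## 4 General local measurements

Non-Gaussian estimation, or messages sent back from the signal to the training set, might seem able to avoid this thermal noise. We now show that they cannot.

**Theorem 3.** *For large $n$ and $E$, every class between E&D and PPT satisfies*
$$\big|\log C^{\rm loc}(n,E)-\log F_n(E)\big|\le K\varepsilon .$$

A PPT test $M$ has the same error on the direct family as the valid test $M^\Gamma$ has on the conjugate family. It is therefore enough to bound *all* tests on the conjugate family.

The fact that local measurements are insensitive to conjugating one party is familiar from antiparallel spins and phase-conjugate coherent states [9, 10]. There, conjugation makes the collective problem easier. Here it makes it harder, because each block acquires a thermal spectrum. This is the content of the next lemma, proved in Appendix D.

**Lemma 4.** *Suppose that $N_j<1$ and $u<(1-|\tau_j|)^2$ for both $j$. Let $\eta_j\in(0,1/|\tau_j|)$ solve*
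$$1/\eta_j+\eta_jN_j=1+N_j-u.\tag{10}$$
*Put $\zeta_j=\eta_j\tau_j$, $y=|\zeta_1-\zeta_0|^2/|1-\bar\zeta_0\zeta_1|^2$ and $X=(m+1)y$, and suppose $y>0$. In the conjugate family, for $m\ge0$, the eigenvalues of $\sigma_{j,m}(u)$ are*
$$\eta_j^{m+1}(\eta_j^2N_j)^k,\qquad k=0,1,2,\dots$$
*The overlaps $G_{kl}$ of the two eigenbases satisfy*
$$|G_{kl}|^2\ge(1-y)^{m+1}\frac{X^{k+l}}{k!\,l!}\,e^{-4kl/X}\qquad\text{for }k+l\le X/4,\tag{11}$$
$$|G_{kk}|^2=(1-y)^{m+1}P_k^{(0,m)}(1-2y)^2,\tag{12}$$
*where $P_k^{(0,m)}$ is a Jacobi polynomial.*

*Proof of Theorem 3.* The upper bound is Theorem 2. For the lower bound, rewrite (10) as $(1-1/\eta_j)(1-\eta_jN_j)=u$. For $|u|\le2/\sqrt n$ this gives $\log\eta_j=u+O(1/n)$, and summing the eigenvalues proves (6).

Now set $u=\xi$. Then $e^\xi\le\eta_j=1+O(1/n)$, and so $y=\xi(1+O(1/n))$. The $k$th eigenvalue is at least $e^{(m+1)\xi}N_j^k$, and $e^{(m+1)\xi}(1-y)^{m+1}=e^{O(X/n)}$. Lemma 1(a) and (11) yield
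$$4\mathcal E_m(\xi)\ge e^{-KX/n}F_n(X)\,\big\langle\mathbf 1_{k+l\le X/4}\,e^{-4kl/X}\big\rangle_X .$$

By (9) and Markov's inequality, the event $k+l\le X/4$ has probability at least $1-16/\sqrt n\ge\frac12$. Conditioned on this event, $kl$ has mean at most $2X^2/n$. Jensen's inequality thus bounds the last factor from below by $(1-16/\sqrt n)e^{-8X/n}$.

Apply Lemma 2 with $\omega=1+\sqrt{n/E}$, which is admissible for large $n$ and $E$. Throughout the window $|X-E|=O(\omega E/\sqrt n)$, so (9) gives $|\log F_n(X)-\log F_n(E)|=O(\omega E/n)$. We may therefore take
$$\Lambda=F_n(E)\exp\big[-K\big(E/n+\sqrt{E/n}\big)\big].$$
This is at least $e^{-E/4}$ for large $n$, since $F_n\ge1$. Finally $3/\omega\le3\sqrt{E/n}$, and the theorem follows. ∎

### Size of the training set

Theorem 3 and Lemma 3 prove (3). Both functions $\Phi$ increase continuously and strictly from 1 to $\infty$. The collective, PPT and E&D risks are nonincreasing in $n$, since copies can be discarded. This answers question (i).

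**Corollary 1.** *Fix $C_0>1$, and define $v_{\rm col}$ and $v_{\rm loc}$ by $\Phi^{\rm col}(v_{\rm col})=\Phi^{\rm loc}(v_{\rm loc})=C_0$. As $E\to\infty$, the least numbers of copies giving relative risk at most $C_0$ satisfy*
$$n^{\rm col}\sim E/v_{\rm col},\qquad n^{\rm loc}\sim E^2/v_{\rm loc}.$$

For phase encoding, $\Phi^{\rm col}(v)=e^v$ and $\Phi^{\rm loc}(v)=I_0(2\sqrt v)$. Staying within twice the Helstrom error thus takes asymptotically $1.44E$ copies collectively and $1.22E^2$ copies locally.

A rough prior value of the phase does not change this. Suppose a PPT strategy has relative risk $C$ on a fixed sector $|\arg\alpha|\le\vartheta\le\pi/2$. Heterodyning $n'=\lceil4d/\sin^2\vartheta\rceil$ further copies locates the phase to within $\vartheta$, except with probability at most $e^{-4x}$. Rotating the other modes accordingly gives $C^{\rm PPT}(n+n',E)\le C+4e^{-3E/2}$.

### Error exponents

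Equations (4) and (8), together with Theorem 3, answer question (ii).

**Corollary 2.** *For every sufficiently large fixed $n$,*
$$\liminf_{E\to\infty}\frac1E\log\frac{C^{\rm loc}}{C^{\rm col}}\ge2\sqrt{\frac{r_{\min}}n}-\frac Kn>0 .$$

For phase encoding we can give explicit bounds at small $n$. Let $\gamma^{\mathcal S}$ be the supremum of those $\gamma$ for which a single strategy in $\mathcal S$ has $P_{\rm e}(\alpha)=O(e^{-\gamma x})$ on all of $\mathbb C$. Here the implied constant may depend on the strategy. Knowing $\alpha$ would give $\gamma=1$.

**Theorem 4.** *Let $t_1=-t_0=1$, $n\ge7$ and $\tau=n^{-1/2}$. Then*
$$\gamma_-\le\gamma^{\rm E\&D}\le\gamma^{\rm PPT}\le\gamma_+<\gamma^{\rm col}=\frac n{n+1},$$
*where*
$$\gamma_-\big(1+2\tau\sqrt{\gamma_-}\big)=1,\qquad\gamma_+=\frac2{(1+\tau)^2+\sqrt{(1+\tau)^4-16\tau^2}} .$$
*Both $\gamma_-$ and $\gamma_+$ equal $1-2/\sqrt n+O(1/n)$.*

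The proof is in Appendix E. The collective value is also implicit in the formula of [3]. With 100 copies, the best local exponent lies between $0.844$ and $0.851$. The receiver (4) exceeds this with six copies, since $6/7>0.857$.

## 5 Discussion

When both media reflect, the collective advantage of [2] grows from a constant factor in the excess error to a quadratic saving in training copies. Corollary 1 shows that this saving is exactly quadratic. By (4), collective learning costs about as much as an optical loss of order $1/n$. By Theorem 3, local learning costs as much as thermal noise of order $1/n$ photons, and exponentially small errors are much more sensitive to noise than to loss.

The assumption $r_0r_1>0$ is necessary, and our results are consistent with the formulas of [2]. If one hypothesis is the vacuum, photon counting has relative risk at most 2 without any training. On-off and phase encoding, which are related by a displacement when $\alpha$ is known, are thus very different learning problems.

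We have assumed pure signals and ideal detectors. The effect of background noise remains open, as does the exact local exponent between $\gamma_-$ and $\gamma_+$.

## Appendix A. Proofs of Lemmas 1 and 2

*Lemma 1(a).* Since $M\ge M^2$ and $1-M\ge(1-M)^2$, Bessel's inequality bounds the left side from below by
$$\sum_{k,l}\Big(p_k|\langle e_k|M|f_l\rangle|^2+q_l|\langle e_k|1-M|f_l\rangle|^2\Big).$$
Now use $p|A|^2+q|A'|^2\ge h(p,q)|A+A'|^2$.

*Lemma 1(b).* Let $Q$ project onto the span of the vectors $\tilde e_k=e_k-\sum_l\theta_{kl}\overline{G_{kl}}f_l$, and put $Vc=\sum c_k\tilde e_k$. The first bound holds because $\|(1-Q)\psi\|\le\|\psi-Vc\|$ for $\psi=\sum c_ke_k$. Moreover $\|Vc\|\ge(1-\delta)\|c\|$, so $\|Q\phi\|\le\|V^\dagger\phi\|/(1-\delta)$ for every $\phi$. The second bound follows from $\langle\tilde e_k|f_l\rangle=(1-\theta_{kl})G_{kl}$.

*Lemma 2.* Write $s=|z|^2$ and $J=[Z-(\omega+2)B,Z]\subset[Z/2,Z]$. For $m$ in the window and $s\notin J$ we have $|s-m|\ge B$, and hence
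$$1\le e^{-B/\sqrt n}\big(e^{(s-m)/\sqrt n}+e^{(m-s)/\sqrt n}\big).$$
By (6), the region $s\notin J$ contributes at most $2Ke^{-K_1E+KE/d}$ to $\mathcal E_m(\xi)$. Choose $K_1$ so that this is at most $e^{-E}$.

Let $C$ be the supremum in the lemma. The identity (5) also holds with all integrals restricted to $s\in J$. The window contains at least $\omega B-1$ integers, so (1) gives
$$(\omega B-1)(\Lambda-4e^{-E})\le C(1+e^{-E/2})(\omega+2)B .$$
Finally, $(\omega+2)B/(\omega B-1)\le1+3/\omega$ for $B\ge4$, and $4e^{-E}\le4e^{-3E/4}\Lambda$. Taking logarithms proves the claim. ∎

## Appendix B. The function $F_n$

The diagonal terms of $F_n(x)$ sum to $\Phi^{\rm loc}(x^2/n)$. This lies between the two Bessel functions in (8), because $\min(p,q)\le2h(p,q)\le\max(p,q)$.

For the other terms use $h(N_0^k,N_1^l)\le(r_{\max}/n)^{\max(k,l)}$ and $(k+i)!\ge k!\,i!$. They contribute at most
$$4(e^{x/n}-1)\,I_0\big(2x\sqrt{r_{\max}/n}\big).$$
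This proves (8) and the limit.

Since $h$ is increasing and homogeneous, $kl\,W_{kl}\le(x^2/n)W_{k-1,l-1}$. Summing gives $\langle kl\rangle_x\le x^2/n$.

For large $n$ we have $N_0^2\le N_1$. If $k>2l$, then $N_0^{k-1}\le N_1^l$, so
$$h(N_0^k,N_1^l)\le N_0^k\le2N_0\,h(N_0^{k-1},N_1^l),$$
and therefore $kW_{kl}\le(2x/n)W_{k-1,l}$. If $k\le2l$, then $k\le\sqrt{2kl}$. Together these give
$$\langle k\rangle_x\le2x/n+\sqrt2\,x/\sqrt n\le2x/\sqrt n .$$
The same holds for $l$, and $x(\log F_n)'=\langle k+l\rangle_x$. This proves (9). ∎

## Appendix C. Error of the E&D strategy

Fix $z$ with $E/2\le x\le E$, and let $\mathbb E$ denote the mean over $\beta$, whose density is $\pi^{-1}e^{-|\beta-z|^2}$. Put $g=z-w$. Under hypothesis $j$, the coefficients of the signal in the basis $D(\tau_jw)|k\rangle$ satisfy
$$|c_k|^2=e^{-N_j|g|^2}(N_j|g|^2)^k/k! .$$

*Discarded events.* If $x_w<E/4$, then $|\beta|<|z|/\sqrt2$. This has probability at most $e^{-|z|^2/12}\le e^{-4E}$ for large $n$. Also $|g|^2\le4(\xi E+|\beta-z|^2)$, so for large $n$,
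$$\mathbb E\sum_{k>k_*}|c_k|^2\le(8/n)^{E/50}\,\mathbb E\,e^{|g|^2/8}\le2(8/n)^{E/50}e^{\xi E/2}\le e^{-4E}.\tag{13}$$

*Overlaps.* Let $x_w\ge E/4$. Normal ordering of the displacement operator gives
$$|G_{kl}|^2=e^{-x_w}\frac{x_w^{k+l}}{k!\,l!}H_{kl}^2,\qquad H_{kl}=\sum_i\binom ki\binom li\,i!\,(-x_w)^{-i}.$$
The array $H$ is symmetric, with $H_{0l}=1$ and $H_{kl}=H_{k-1,l}-(l/x_w)H_{k-1,l-1}$. Since $x_w\ge4k_*$, induction on $k+l$ shows that
$$0<\tfrac12H_{k-1,l}\le H_{kl}\le H_{k-1,l}\qquad(1\le k\le k_*,\ 0\le l\le k_*).$$
Thus $0<H_{kl}\le1$. Using $\sum_{k\le k_*}x_w^k/k!\le4^{k_*}e^{x_w/4}$, we find $\delta^2\le16^{k_*}e^{-x_w/2}\le e^{-E/16}$. Lemma 1(b) therefore applies.

*Moments.* The identity
$$|z-(1-\xi)w|^2+\xi|w|^2=x+(1-\xi)|g|^2+\xi^2|w|^2$$
shows that the density of $w$, multiplied by $e^{-x_w}$, is at most $\pi^{-1}e^{-x-(1-\xi)|g|^2}$. Since $k+l\le x=\xi|z|^2$, we also have
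$$(x_w/x)^{k+l}\le e^{2(k+l)|g|/|z|}\le e^{[\,|g|^2+d(k+l)]/\sqrt n}.$$
Put $\rho=1-\xi-n^{-1/2}$, $x_+=Ee^{d/\sqrt n}/\rho$ and $U_{kl}=x_+^{k+l}/k!\,l!$. Under hypothesis 0, integration over $g$ gives
$$\mathbb E\big[\mathbf 1_{x_w\ge E/4}\,|c_kG_{kl}|^2\big]\le\rho^{-1}e^{-x}N_0^kU_{kl}.$$
The same bound holds under hypothesis 1, with $c_l$ and $N_1^l$.

*Summation.* Truncate the signal at level $k_*$. By Lemma 1(b) and Minkowski's inequality, its mean error under hypothesis 0, on the event $x_w\ge E/4$, is at most $\rho^{-1}e^{-x}$ times
$$\sum_l\Big(\sum_k\theta_{kl}\sqrt{N_0^kU_{kl}}\Big)^2\le\sum_{k,l}U_{kl}\Big[\theta_{kl}^2N_0^k+2\Sigma\,h(N_0^k,N_1^l)\Big],$$
where $\Sigma=\sum_{i\ge1}\sqrt{(x_+/n)^i/i!}$. For the cross terms we used $\theta_{k+i,l}\le1$, $\theta_{kl}N_0^k=h(N_0^k,N_1^l)$ and $N_0^iU_{k+i,l}\le U_{kl}(x_+/n)^i/i!$.

Hypothesis 1 is symmetric, apart from the factor $(1-\delta)^{-2}$. Since $\theta_{kl}^2N_0^k+(1-\theta_{kl})^2N_1^l=h(N_0^k,N_1^l)$, the average of the two errors is at most
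$$P_0=\frac{e^{-x}}4\,F_n(x_+)\,\frac{1+4\Sigma}{\rho\,(1-e^{-E/32})^2}.$$
Note that $P_0\ge e^{-E}/4$. Restoring the discarded events, by (13) and the triangle inequality,
$$P_{\rm e}\le\big(\sqrt{P_0}+e^{-2E}\big)^2+e^{-4E}=P_0\big(1+O(e^{-E})\big).$$

Cauchy–Schwarz with weights $2^{-i}$ gives $\Sigma^2\le e^{2x_+/n}-1$, so $\log(1+4\Sigma)=O(\varepsilon)$. Finally $x_+-E=O(E/\sqrt n)$, so (9) gives $\log F_n(x_+)\le\log F_n(E)+O(E/n)$. Together with (1), this proves Theorem 2. ∎

## Appendix D. Blocks of the conjugate family

We use two standard facts about two-mode squeezing [11]. First, for $|\zeta|<1$ and $c=\sqrt{1-|\zeta|^2}$, the operator
$$S(\zeta)=e^{\zeta a^\dagger b^\dagger}\,c^{\,a^\dagger a+b^\dagger b+1}\,e^{-\bar\zeta ab}\tag{14}$$
is unitary and commutes with $a^\dagger a-b^\dagger b$. Second, $S(\zeta_0)^\dagger S(\zeta_1)=S(\zeta)e^{i\varphi(a^\dagger a+b^\dagger b+1)}$, with $\varphi$ real and $\zeta=(\zeta_1-\zeta_0)/(1-\bar\zeta_0\zeta_1)$.

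*Spectrum.* Drop the index $j$, and put $\zeta=\eta\tau$ and $s=|z|^2$. The vectors $S(\zeta)|m+k,k\rangle$, $k\ge0$, form an orthonormal basis of block $m$. Expanding (14) gives
$$\langle\bar z,\tau z|S(\zeta)|m+k,k\rangle=\sqrt{\frac{k!}{(m+k)!}}\;c^{m+1}(-\bar\zeta)^kz^m\,e^{-(1+N-2\eta N)s/2}\,L_k^{(m)}(c^2s/\eta),$$
where $L_k^{(m)}$ is a Laguerre polynomial. Equation (10) says precisely that $1+N-2\eta N-u=c^2/\eta$. The orthogonality relation
$$\int_0^\infty s^me^{-s}L_k^{(m)}(s)L_l^{(m)}(s)\,ds=\delta_{kl}\,\frac{(m+k)!}{k!}$$
now shows that $\sigma_m(u)$ is diagonal in this basis, with entries $\eta^{m+1}|\zeta|^{2k}$.

*Overlaps.* The composition rule and a second expansion of (14) give
$$|G_{kl}|^2=(1-y)^{m+1}y^{k+l}\binom{m+k}k\binom{m+l}l\,f(1/y-1)^2,$$
where $f(\chi)={}_2F_1(-k,-l;m+1;-\chi)$. For $k=l$ this is (12).

If $kl=0$, then $f=1$. Otherwise let $R=-f'/f$, so that $R(0)=kl/(m+1)$. While $f>0$, the hypergeometric equation reads
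$$\chi(1+\chi)R'=\chi(1+\chi)R^2-[m+1-(k+l-1)\chi]R+kl .$$
For $\chi\le1/y-1$ and $k+l\le X/4$ we have $(k+l)(1+\chi)\le(m+1)/4$.

Suppose $R$ first reaches $2kl/(m+1)$ at a point of this range. There $R'\ge0$, whereas the right side is at most $kl(\frac1{16}+\frac12-1)<0$. So $R$ stays below this value, $f$ cannot vanish, and $f(1/y-1)\ge e^{-2kl/X}$. Together with $\binom{m+k}k\ge(m+1)^k/k!$, this proves (11). ∎

## Appendix E. Exponents for phase encoding

Here $x=4\tau^2|z|^2$. If $P_{\rm e}=O(e^{-\gamma x})$, then (5) is finite for every $u<4\tau^2\gamma$.

*Collective strategies.* The receiver (4) attains $n/(n+1)$. At $u=4\tau^2/(1+\tau^2)$, equation (7) and Lemma 1(a) bound $\mathcal E_m(u)$ below by a positive constant. Then (5) diverges, so no larger exponent is possible.

*PPT strategies.* Take $0<u<(1-\tau)^2$ in Lemma 4. Put $\lambda=\eta\tau$ and $T=\lambda+1/\lambda=(1+\tau^2-u)/\tau$. Then $1-y=(1-\lambda^2)^2/(1+\lambda^2)^2$. Keeping only $k=l$ in Lemma 1(a),
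$$4\mathcal E_m(u)\ge[\eta(1-y)]^{m+1}\sum_k\lambda^{2k}P_k^{(0,m)}(1-2y)^2 .$$
For $0<\mu<1$, the Jacobi generating function [12, §4.4] is
$$\sum_k(-\mu)^kP_k^{(0,m)}(1-2y)=\frac{2^m}{\Delta_\mu(1-\mu+\Delta_\mu)^m},\qquad\Delta_\mu=\sqrt{(1-\mu)^2+4\mu(1-y)} .$$
Apply Cauchy–Schwarz for $\mu<\lambda$, let $m\to\infty$, and then let $\mu\to\lambda$. This gives
$$\liminf_m\mathcal E_m(u)^{1/m}\ge\nu^2/\tau,\qquad\nu=\frac{2\sqrt{\lambda(1-y)}}{1-\lambda+\Delta_\lambda}<1 .$$
Moreover
$$(1/\nu-\nu)^2=\frac{(1-\lambda)^2}{\lambda(1-y)}=\frac{T^2}{T+2}.$$
Hence $\nu^2>\tau$ exactly when $T^2/(T+2)<(1-\tau)^2/\tau=T-2+u/\tau$, that is, when
$$u\big[(1+\tau)^2-u\big]>4\tau^2 .$$

The smaller root of the corresponding equation is $u_+=4\tau^2\gamma_+$. It lies below $(1-\tau)^2$, because $(1-\tau)^2>\tau$ for $n\ge7$. So (5) diverges for $u$ just above $u_+$, and $\gamma^{\rm PPT}\le\gamma_+$. The two roots have product $4\tau^2$, so $u_+<2\tau$, and
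$$\gamma_+=\frac1{(1+\tau)^2-u_+}<\frac1{1+\tau^2}=\gamma^{\rm col}.$$

*Heterodyne strategy.* For $0<u<1$ put $w=\beta/(1-u)$. Then
$$e^{u|z|^2-|z-\beta|^2}=e^{u(1-u)|w|^2-(1-u)|z-w|^2}.$$
Averaging the signal over $z$ with this weight gives, up to normalisation, thermal states $\varrho_\pm$ centred at $\pm\tau w$, with $N=\tau^2/(1-u)$ noise photons. Use their Helstrom test. By the quantum Chernoff inequality and its standard evaluation for Gaussian states [13], its error is at most
$$\tfrac12{\rm tr}\sqrt{\varrho_+}\sqrt{\varrho_-}=\tfrac12\exp\big[-4\tau^2|w|^2/(\sqrt{N+1}+\sqrt N)^2\big].$$
Thus (5) is finite if $u(\sqrt{1-u+\tau^2}+\tau)^2<4\tau^2$. This simplifies to $u(1+\sqrt u)<4\tau^2$, that is, $u<4\tau^2\gamma_-$.

It remains to obtain a pointwise bound. We can write $e^{(1+\tau^2)|z|^2}P_{\rm e}(z)=\|\psi(z)\|^2$ with $\psi$ an entire vector-valued function. For $p>0$, every such function obeys the Bargmann-space estimate
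$$\|\psi(z)\|^2e^{-p|z|^2}\le\frac p\pi\int\|\psi(z')\|^2e^{-p|z'|^2}d^2z' .$$
Taking $p=1+\tau^2-u$ gives $P_{\rm e}=O(e^{-u|z|^2})$. Hence $\gamma^{\rm E\&D}\ge\gamma_-$. ∎
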